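# Coalition Structure Generation over Planar Graphs Is Hard Even with Fair Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge sum coalition structure generation, the nodes of a weighted graph are partitioned so as to maximise the weight inside the parts. Voice, Polukarov and Jennings solved this problem in time $n^{O(\sqrt n)}$ over minor free graphs. They also encoded 3-SAT with $m$ clauses in a planar instance with $O(m^2)$ nodes and carefully chosen weights. We show that the weights need not be chosen at all. From a formula we construct an unweighted planar graph of bounded degree with $m^2(\log m)^{O(1)}$ nodes. If independent fair coins give its edges the weights $\pm1$, then with high probability every optimal coalition structure decides the formula. Hence an algorithm that solves half of the sign patterns on every planar graph cannot run in polynomial time unless NP = RP. Nor can it run in time $2^{O(n^{1/2-\delta})}$, for $\delta>0$, unless 3-SAT has a subexponential randomised algorithm. The reduction also works when $+1$ has any fixed probability strictly between $1/3$ and $1$. Over $K_5$ minor free graphs it works for every fixed bounded integer distribution that takes both signs.

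## 1 Introduction

*Coalition structure generation* asks for a partition of a set of agents into coalitions of the largest total value. In the graph version, introduced by Voice, Polukarov and Jennings [14, 15], the agents are the nodes of a graph and only adjacent agents affect each other's marginal contributions. The basic example is the *edge sum* valuation, under which a coalition is worth the total weight of the edges it contains. For exact optimisation this is the same as weighted correlation clustering [2].

In the worst case, the problem is polynomial over $K_4$ minor free graphs and can be solved in time $n^{O(\sqrt n)}$ over graphs with any fixed excluded minor [14, 15]. It is NP-hard over planar graphs [1, 14], even with weights $\pm1$ [7]. The reduction in [14] has quadratic size, which is the evidence given there that the exponent $\sqrt n$ is nearly optimal.

These reductions prescribe the weight of every edge. They leave room for a much faster algorithm that works on every planar graph for *most* weightings. The general hardness theorem of smoothed analysis [3] does not exclude this, since it lets an adversary choose the weights up to a vanishing perturbation. For arbitrary graphs whose signs are a randomly corrupted planted clustering, good approximation algorithms are known [10].

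The closest hardness results we know concern other problems. Gamarnik, Goldberg and Weber [4] treat independent sets with random node weights, and Reichman and Shinkar [13] treat several problems under random deletions. They use inapproximability gaps or dense blow-ups, and their hard graphs exclude no fixed minor.

In this paper we show that random weights make the problem essentially no easier, even over planar graphs of bounded degree.

### 1.1 Coalition structure generation with random weights

Let $G=(N,E)$ be a graph, not necessarily connected, with real edge weights. A *coalition structure* is a partition of $N$. An edge is *cut* if its ends lie in different coalitions, and the *value* of the structure is the total weight of the uncut edges. Parallel edges appear in our analysis, but all the graphs we output are simple. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Definition 1.** A distribution $\mu$ on $\mathbb R$ is *mixed* if it has bounded support and gives positive probability both to the positive and to the negative numbers. It is *integral* if it is supported on $\mathbb Z$. For $0<p<1$, the *random sign* $\mu_p$ equals $+1$ with probability $p$ and $-1$ otherwise.

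Throughout, $\mu$ is fixed and constants may depend on it. The edges of an unweighted graph receive independent weights from $\mu$. An algorithm sees all the weights, whereas our reductions choose only the graph. We set

$$
\mathcal G_\mu=\begin{cases}\text{the planar graphs}&\text{if }\mu=\mu_p\text{ with }1/3<p<1,\\ \text{the }K_5\text{ minor free graphs}&\text{otherwise.}\end{cases}
$$

**Definition 2.** A *link* is a graph $A$ with two distinct terminals $s,t$. Given its weights, let $V^{=}(A)$ and $V^{\ne}(A)$ be the best values of structures over $A$ that have $s,t$ together and apart, respectively. The *effective weight* of $A$ is
$$\omega(A)=V^{=}(A)-V^{\ne}(A).$$
A link is called planar, or is said to belong to $\mathcal G_\mu$, if this holds after adding the edge $st$.

**Definition 3.** An unweighted graph $G^*$ *simulates* a weighted graph $G$ with error $\varepsilon$ if it contains the nodes of $G$ and, with probability at least $1-\varepsilon$, every optimal structure over $G^*$ restricts to an optimal structure over $G$.

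### 1.2 Main results

The main technical result says that a small network of random edges can behave exactly like a single deterministic edge.

**Theorem 1.** *Let $\mu$ be mixed and integral. There is an integer $d\ge1$ such that, for every $0<\varepsilon<1/2$, there are links $A^+,A^-\in\mathcal G_\mu$ with $O(\log^3(1/\varepsilon))$ edges and*
$$\Pr[\omega(A^+)=d]\ge1-\varepsilon,\qquad \Pr[\omega(A^-)=-d]\ge1-\varepsilon .$$
*For random signs, $d=1$.*

Any such $A^+$ needs $\Omega(\log(1/\varepsilon))$ edges, because its effective weight is not positive when all its edges are negative. Theorem 1 gives a reduction of nearly linear size from chosen weights to random ones.

**Theorem 2.** *Let $\mu$ be mixed. Given a planar graph with $n$ nodes and weights $\pm1$, one can construct in polynomial time a graph in $\mathcal G_\mu$ that simulates it with error $O(1/n)$. This graph has $O(n^4)$ nodes, and $O(n\log^3n)$ nodes if $\mu$ is integral.*

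These graphs have nodes of large degree. When degrees are bounded, every node has a constant probability of meeting only negative edges, so no individual node can be relied on. Hardness persists nevertheless.

**Theorem 3.** *Let $\mu$ be mixed and integral. There are a constant $\Delta$ and two deterministic polynomial time algorithms with the following properties.*

1. *The first maps a 3-SAT formula $\Phi$ with $m$ clauses to an unweighted graph $G_\Phi\in\mathcal G_\mu$ with maximum degree at most $\Delta$ and $O(m^2\log^{11}m)$ nodes.*
2. *The second receives $\Phi$ and a coalition structure over $G_\Phi$. If $\Phi$ is unsatisfiable, it always rejects. If $\Phi$ is satisfiable, then with probability $1-O(1/m)$ over the weights it accepts every optimal structure.*

**Corollary 1.** *Let $\mu$ be mixed and integral, with rational probabilities. Suppose that, for every $n$-node graph in $\mathcal G_\mu$ of maximum degree at most $\Delta$, an algorithm finds an optimal structure in time $T(n)$ with probability at least $1/2$ over the weights and its own coins. If $T$ is polynomial, then NP = RP. If $T(n)=2^{O(n^{1/2-\delta})}$ for some $\delta>0$, then 3-SAT with $m$ clauses has a randomised $2^{o(m)}$ time algorithm.*

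The latter conclusion contradicts the randomised exponential time hypothesis [8]. Under that hypothesis, then, the power $n^{1/2}$ in the exponent of the algorithms of [14] cannot be lowered, even for bounded degree and random weights.

Several features of Theorem 3 are necessary, unless NP = RP. Weights of a single sign make the problem trivial, and $K_5$ cannot be replaced by $K_4$ [14]. The bound $\Delta$ must depend on $\mu$, by Proposition 1 below. We do not know whether the condition $p>1/3$ is needed for planar graphs.

By the four colour theorem, a planar instance has an optimal structure with at most four coalitions (see [16]). Our planar results therefore also apply to ground states of the $q$-state Potts model with random $\pm1$ couplings, for every $q\ge4$.

Section 2 builds links whose effective weights have negative and positive mean. Section 3 removes their fluctuations, and Section 4 gives the reductions.

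## 2 Links

We first record how links compose. This is the two-terminal case of the gluing arguments in [14].

**Lemma 1.** *Let $G'$ be obtained from a weighted graph $G$ by replacing an edge $st$ of weight $\omega(A)$ with a weighted link $A$. The best extension to $G'$ of any structure over $G$ has the value of that structure plus $V^{\ne}(A)$. In particular, optimal structures over $G'$ restrict to optimal structures over $G$.*

*Two links of effective weights $a,b$ have effective weight $a+b$ in parallel. In series they have effective weight*
$$
\max(a+b,0)-\max(a,b,0)=\begin{cases}\min(a,b)&a,b\ge0,\\ -\min(|a|,|b|)&ab<0,\\ 0&a,b\le0.\end{cases}\tag{1}
$$

*Proof.* The edges of $A$ contribute at most $V^{=}(A)$ or $V^{\ne}(A)$, according to whether $s,t$ are together or apart. The bound is attained by taking a best structure of that type over $A$ and uniting its coalitions at $s$ and $t$ with those of $G$. This proves the first part, and it reduces the second part to two single edges. The parallel rule is then clear, and (1) follows by choosing the best coalition for the middle node. ∎

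Replacing an edge of a graph in $\mathcal G_\mu$ by a link in $\mathcal G_\mu$ gives a graph in $\mathcal G_\mu$, since both classes are closed under clique-sums along an edge. We write $kA$ for $k$ copies of $A$ in parallel.

**Lemma 2.** *If $\mu$ is mixed, there is a path $R$ with at least two edges and $\mathbb E\,\omega(R)<0$.*

*Proof.* Let the path have weights $w_1,\dots,w_\ell$, with $|w_i|\le C$, and put $Y=\min(w_2,\dots,w_\ell)^+$. By (1), $\omega(R)$ is positive only when all the weights are, and then it is at most $Y$. If $w_1$ is negative and the others are positive, then
$$\omega(R)=-\min(w_1^-,Y)\le -w_1^-Y/C.$$
There are $\ell$ disjoint events of this kind, one for each position of the negative edge, and they contribute equally. Thus
$$\mathbb E\,\omega(R)\le\bigl(1-\ell\,\mathbb E[w_1^-]/C\bigr)\,\mathbb E\,Y,$$
which is negative for large $\ell$. ∎

This lets us keep two nodes apart. A *scheme* is a link with non-adjacent terminals in which some edges are *forbidden*, meaning that they must be cut. Its other edges are *ordinary*. Effective weights and Lemma 1 extend to schemes without change.

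**Lemma 3.** *Let $\mu$ be mixed, fix a scheme $A$, and let $A_k$ be obtained by replacing each forbidden edge with $kR$. As $k\to\infty$, we have $\Pr[\omega(A_k)\ne\omega(A)]\to0$ and $\mathbb E\,\omega(A_k)\to\mathbb E\,\omega(A)$.*

*Proof.* Let $C$ bound the total absolute weight of the ordinary edges. By Hoeffding's inequality, with probability $1-e^{-\Omega(k)}$ every copy of $kR$ has effective weight below $-C$. Regard these copies as single edges, by Lemma 1. A structure that leaves one of them uncut has negative value. Value $0$ is available both with $s,t$ together and with $s,t$ apart, so $\omega(A_k)=\omega(A)$ on this event. The means converge because $|\omega(A_k)|=O(k)$ always. ∎

A positive mean is harder to obtain. If positive edges are rare, then in a path $s,u,t$ one positive and one negative edge are far more likely than two positive edges. We make that case harmless by offering $u$ an alternative coalition.

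The scheme $T_r$ has nodes $s,t,u,x_1,\dots,x_r$. Its ordinary edges are $su$, $tu$ and $ux_i$, with weights $a$, $b$ and $c_i$. Its forbidden edges are $sx_i$ and $tx_i$. Adding $st$ gives $r$ copies of $K_4$ that share a triangle. This graph is $K_5$ minor free, and it is planar for $r\le2$. The node $u$ either joins a terminal or collects $c=\sum_i c_i^+$, so

$$
\omega(T_r)=\max(a+b,c)-\max(a,b,c).\tag{2}
$$

**Lemma 4.** *If $\mu$ is mixed, there is a simple link $P\in\mathcal G_\mu$ with non-adjacent terminals and $\mathbb E\,\omega(P)>0$.*

*Proof.* By Lemma 3 it suffices to find a scheme with these properties.

*General $\mu$.* Let $W>0$ be the maximum of the support, and let $g(c)$ be the mean of (2) over $a,b$ for fixed $c\ge0$. The function $g$ is continuous and $g\ge-W$. For $c\ge W$ it equals $\mathbb E(a+b-c)^+$, which is non-negative, and positive if $c<2W$. So there are $\gamma>0$ and $0<\delta<W$ with $g\ge\gamma$ on $[W-\delta,2W-\delta]$.

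Put $\tau=\Pr[c<W-\delta]>0$ and $\pi=\Pr[c_1>W/2]>0$. Let $E_i$ be the event that $c_i>W/2$ and $\sum_{j\ne i}c_j^+<W-\delta$. Each $E_i$ has probability at least $\pi\tau$ and implies $c<2W-\delta$. No three of them occur together. Hence $\Pr[c<2W-\delta]\ge r\pi\tau/2$, and
$$\mathbb E\,\omega(T_r)\ge\tau\bigl(\gamma(r\pi/2-1)-W\bigr).$$
This is positive for large $r$.

*Random signs with $p>1/3$.* Let $A_0$ be a single edge. Form $A_{i+1}$ from $T_2$ by replacing $su$ and $tu$ with copies of $A_i$. All these are planar. For $a,b\in\{-1,0,1\}$ and $c\in\{0,1,2\}$, expression (2) equals

- $1$ if $a=b=1$ and $c\le1$;
- $-1$ if $\{a,b\}=\{1,-1\}$ and $c=0$;
- $0$ otherwise.

So the probabilities $\alpha_i=\Pr[\omega(A_i)=1]$ and $\beta_i=\Pr[\omega(A_i)=-1]$ satisfy
$$\alpha_{i+1}=(1-p^2)\alpha_i^2,\qquad \beta_{i+1}=2(1-p)^2\alpha_i\beta_i .$$
Each step multiplies $\beta_i/\alpha_i$ by $2(1-p)/(1+p)<1$. The mean $\alpha_i-\beta_i$ is therefore positive for some $i\ge1$. ∎

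We fix $P$ and $R$ from now on. Every graph we output is assembled from copies of them, and so is simple.

## 3 Exact Weights

In this section $\mu$ is mixed and integral, and we prove Theorem 1. Averaging does not suffice, since $\omega(kP)$ fluctuates by about $\sqrt k$. We first concentrate the effective weight on one value, with no concern for size. We then reduce the error probability efficiently.

Let $X=\omega(P)$. This is a bounded integer variable with positive mean, and it equals $0$ when all edges of $P$ are negative. Let $d$ be the greatest common divisor of its values. For random signs, both constructions in Lemma 4 take the value $1$, so $d=1$.

**Lemma 5.** *For every $\varepsilon>0$ there is a link $U\in\mathcal G_\mu$ with $\Pr[\omega(U)=d]\ge1-\varepsilon$.*

*Proof.* We build a scheme depending on $k$ whose effective weight is $d$ with probability $1-o(1)$ as $k\to\infty$. Lemma 3 then completes the proof.

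In $T_1$, replace $su$ and $tu$ with $kP$, and replace $ux_1$ with $2kP$. Call the result a *cell*. Let $a,b,c$ be the effective weights of the three parts, and put $Z=a+b-c$. By Hoeffding's inequality, $c\ge\max(a,b,0)$ with probability $1-e^{-\Omega(k)}$. In that case we call the cell *regular*, and by (2) its effective weight is $Z^+$.

The variable $Z$ is a sum of $2k$ independent copies of $X-X'$, where $X'$ is an independent copy of $X$. This difference is bounded, symmetric and non-constant, and its values include $0$ and generate $d\mathbb Z$. For such summands the local limit theorem [6] gives
$$\pi_1:=\Pr[Z=d]=\Theta(k^{-1/2}).$$
By symmetry, $\pi_0:=\Pr[Z\le0]\ge1/2$.

A *block* consists of $h=\lceil k^{2/3}\rceil$ cells in parallel. The sum $\Sigma$ of their variables $Z^+$ takes values in $\{0,d,2d,\dots\}$, and
$$\Pr[\Sigma=0]=\pi_0^h,\qquad \Pr[\Sigma=d]=\theta\pi_0^h,\qquad\text{where }\theta=h\pi_1/\pi_0\to\infty .$$

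Now put $\ell=\lceil\theta^{-1/2}\pi_0^{-h}\rceil$ blocks in series. Since $\theta\pi_0^h\le1$, the number being rounded is at least $\theta^{1/2}$. So $\ell\le2\theta^{-1/2}\pi_0^{-h}$ for large $k$. We have three estimates.

- Some block has $\Sigma=0$ with probability at most $\ell\pi_0^h\le2\theta^{-1/2}$.
- No block has $\Sigma=d$ with probability at most $\exp(-\ell\theta\pi_0^h)\le\exp(-\theta^{1/2})$.
- There are $h\ell\le h2^{h+1}=e^{o(k)}$ cells, so all are regular with probability $1-o(1)$.

Thus, with probability $1-o(1)$, every block has effective weight at least $d$ and some block has exactly $d$. By (1), the series then has effective weight $d$. ∎

The next link corrects one arbitrary error. As in the masking of circuits [9], the idea is that the state of any single edge reveals nothing about the terminals.

Let $J$ have nodes $s,t,u_1,u_2,x_1,x_2$. It has six *main* edges $su_i,\ tu_i,\ u_ix_i$ and five *guard* edges $sx_i,\ tx_i,\ u_1u_2$, where $i=1,2$. It is the path $x_1u_1u_2x_2$ with every node joined to both terminals, so it is a planar link.

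**Lemma 6.** *If every guard edge has weight at most $-6d$ and at least five main edges have weight $d$, then $\omega(J)=d$.*

*Proof.* Suppose first that all six main edges have weight $d$. A structure with an uncut guard edge has value at most $0$, so we may assume that the guard edges are cut.

If $s,t$ are together, at most one $u_i$ can join them. Hence $V^{=}=3d$. It is attained by $\{s,t,u_1\},\{u_2,x_2\},\{x_1\}$, and also by the structure with the indices exchanged.

If $s,t$ are apart, each $u_i$ shares a coalition with at most one of $s,t,x_i$. Hence $V^{\ne}=2d$. It is attained by pairing either $u_i$ with any one of $s,t,x_i$, and the other node $u_j$ with $x_j$.

In each of the two cases, every main edge is uncut in some optimal structure and cut in another. So adding a real number $\xi$ to the weight of one main edge adds exactly $\xi^+$ to both $V^{=}$ and $V^{\ne}$. Their difference remains $d$. ∎

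We now substitute $J$ into itself, following the method of Moore and Shannon for relay circuits [11]. Section 4.1 will need the result for faults of adversarial size, so we state it in that form.

Fix an integer $\kappa$ such that, for all weights,
$$|\omega(P)|\le\tfrac{\kappa}{2}\,\mathbb E\,\omega(P)\qquad\text{and}\qquad|\omega(R)|\le\tfrac{\kappa}{2}\,|\mathbb E\,\omega(R)|.$$
Put $\eta=1/(2+2\kappa)$ and $\varepsilon_0=2^{-1/\eta}/100$. Since $\eta(1+\kappa)=1/2$, the following holds for every $M>0$.

> **(3)** If $j$ numbers are all at least $-\kappa M$, and fewer than $\eta j$ of them are below $M$, then their sum exceeds $jM/2$.

Fix a link $U$ from Lemma 5 with error at most $\varepsilon_0/3$. Fix $Q=k_0R$ and $\rho=k_0|\mathbb E\,\omega(R)|/2$, with $k_0$ so large that $\rho\ge12d$ and $\Pr[\omega(Q)>-\rho]\le\varepsilon_0/3$. We always have $|\omega(Q)|\le\kappa\rho$.

A *template* is a planar link whose edges are labelled *unit* or *repelling*. A unit edge is *correct* if its weight is $d$, and a repelling edge is correct if its weight is at most $-\rho$. Given a set of *faulty* edges, a weighting is *consistent* if all other edges are correct and no repelling edge has weight above $\kappa\rho$.

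**Lemma 7.** *For $0<\varepsilon<1/2$ there are templates $J^+,J^-$ with $O(\log^3(1/\varepsilon))$ edges and the following property. Suppose that the edges of $J^\pm$ are faulty independently, each with probability at most $\varepsilon_0$. Then, with probability at least $1-\varepsilon$, every consistent weighting has $\omega(J^\pm)=\pm d$.*

*Proof.* Let $B_i$ consist of $2^{i+1}/\eta$ parallel repelling edges. It *fails* if at least $2^{i+1}$ of them are faulty. This has probability at most
$$2^{2^{i+1}/\eta}\,\varepsilon_0^{2^{i+1}}=100^{-2^{i+1}}.$$
If it does not fail, then (3), applied to the negated weights, shows that its total weight is below $-\rho/2\le-6d$.

Let $J_0$ be a unit edge, which fails if it is faulty. Form $J_{i+1}$ from $J$ by replacing each main edge with $J_i$ and each guard edge with $B_i$. It fails if at least two copies of $J_i$ fail or some copy of $B_i$ fails. By Lemmas 1 and 6 and induction, if $J_i$ does not fail then every consistent weighting has $\omega(J_i)=d$.

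The failure probabilities satisfy $f_0\le1/100$ and
$$f_{i+1}\le15f_i^2+5\cdot100^{-2^{i+1}}.$$
As $100^{-2^{i+1}}\le5^{-2^{i+1}}/400$, induction gives $f_i\le5^{-2^i}/20$. The numbers of edges satisfy $e_{i+1}=6e_i+O(2^i)$, so $e_i=O(6^i)$.

Take the least $i\ge0$ with $5^{-2^i}\le\varepsilon$. Let $J^+=J_i$, and let $J^-$ be $J_i$ in series with $B_i$. By (1), $\omega(J^-)=-d$ when neither part fails. Each template has failure probability at most $5^{-2^i}$, and $6^i\le(2^i)^3=O(\log^3(1/\varepsilon))$. ∎

*Proof of Theorem 1.* In $J^\pm$, replace every unit edge with $U$ and every repelling edge with $Q$. Declare an edge faulty if the effective weight of its link is not correct, and apply Lemmas 1 and 7. ∎

## 4 Hardness over Minor Free and Planar Graphs

We now apply the links to whole instances.

*Proof of Theorem 2.* The given graph has at most $3n$ edges. If $\mu$ is integral, replace each edge of weight $\pm1$ with the link $A^\pm$ for $\varepsilon=n^{-2}$. With probability $1-O(1/n)$, all effective weights are $d$ times the given weights, and Lemma 1 applies.

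For general $\mu$, let $\nu=\mathbb E\,\omega(P)$ and $k=n^3$, and fix an integer $c$ with $c\,|\mathbb E\,\omega(R)|\ge2\nu$. Replace each positive edge with $kP$. Replace each negative edge with $kP$ in series with $(ck)R$. By Hoeffding's inequality and (1), with probability $1-O(n)e^{-\Omega(n)}$ every effective weight, divided by $k\nu$, is within $1/(9n)$ of the given weight. The value of each structure is then perturbed by at most $1/3$. The original values are integers, so a structure that is optimal after the perturbation was optimal before it. ∎

We also need hard instances with chosen signs and bounded degree. The next lemma is a variant of the reductions in [1, 7, 14]. We include a proof to have the size and degree explicit.

**Lemma 8.** *From a 3-SAT formula with $m$ clauses one can compute in polynomial time an integer $z$ and a planar graph $G$ with weights $\pm1$, maximum degree at most $7$ and $O(m^2)$ nodes, such that the optimal value is at least $z$ if and only if the formula is satisfiable.*

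*Proof.* The reductions of [5], which use one fixed gadget per edge crossing, give a planar graph $H$ with $O(m^2)$ nodes and an integer $k$ such that the formula is satisfiable exactly when the independence number satisfies $\alpha(H)\ge k$.

We may assume that $H$ has maximum degree at most $3$. Indeed, a node of larger degree can be replaced by a three-node path, with two consecutive edges moved to one end and the rest to the other. This preserves planarity and raises $\alpha$ by exactly one, and $O(m^2)$ such steps suffice.

For each node $v$ of $H$, draw a small triangular region with corners $a,b,c$ and a node $y_v$ inside. Add edges $ab,\ ac,\ ay_v$ of weight $+1$ and edges $by_v,\ cy_v$ of weight $-1$. With $y_v$ placed optimally, these edges contribute $2$ if $a,b,c$ are all together and $1$ otherwise.

For each edge $uv$ of $H$, draw a strip along it from a side $ij$ of the triangle of $u$ to a side $i'j'$ of the triangle of $v$. Use each side at most once, and name the corners so that $j,j'$ lie on the same border of the strip. Place a node $y_{uv}$ in the strip. Join it to $j,j'$ with weight $+1$ and to $i,i'$ with weight $-1$, and add the edge $jj'$ with weight $-1$. These five edges contribute at most $1$. They contribute at most $0$ if $i,j$ are together and $i',j'$ are together. The resulting graph $G$ is planar and has maximum degree at most $7$.

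Given a structure, let $I$ be the set of nodes of $H$ whose three corners are together, and let $e(I)$ be the number of edges of $H$ inside $I$. The value is at most
$$|N(H)|+|I|+|E(H)|-e(I)\le|N(H)|+|E(H)|+\alpha(H).$$

Conversely, let $I$ be a maximum independent set. Make the corners of each $v\in I$ one coalition, and put all other corners in separate coalitions. Place each $y_v$ optimally. Let each $y_{uv}$ join its positive neighbour at an end of $uv$ outside $I$. This attains the bound, so we take $z=|N(H)|+|E(H)|+k$. ∎

### 4.1 Bounded Degree Graphs

To prove Theorem 3 we replace nodes with grids of strongly positive links. A Peierls contour argument [12] will show that each grid acts as one node, apart from defects that Lemma 7 can absorb. We may assume that $m$ is large.

**The construction.** Take $G$ from Lemma 8, and replace each edge of weight $\pm1$ with the template $J^\pm$ for $\varepsilon=m^{-3}$. Call this planar multigraph the *skeleton* $S$. It has $O(m^2\log^3m)$ nodes and maximum degree $D=O(\log^3m)$. Put
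$$\lambda=\lceil4\log_2m\rceil,\qquad L=10\lambda D.$$

Replace each node $y$ of $S$ with a square grid $F_y$ on $\{0,\dots,L\}^2$. Attach the skeleton edges at $y$, in their cyclic order, to distinct nodes of the bottom row that are at least $10\lambda$ apart. We call these nodes *ports*. The result is a planar graph $S'$ of maximum degree $4$.

Finally, obtain $G_\Phi$ from $S'$ by replacing unit edges with $U$, repelling edges with $Q$, and grid edges with $k_1P$, where $k_1$ is a constant chosen below. Only three fixed links are used. So $G_\Phi$ belongs to $\mathcal G_\mu$, has bounded degree, and has $O(m^2\log^{11}m)$ nodes. By Lemma 1 we may work in $S'$, giving each edge the effective weight of its link.

**Bad edges.** Let $M=k_1\mathbb E\,\omega(P)/2$. Every grid edge has weight at least $-\kappa M$. Call it *bad* if its weight is below $M$. Grid edges are bad independently, with a probability $\beta$ that tends to $0$ as $k_1$ grows.

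Two grid edges are *neighbours* if they lie on a common unit square. An *animal* is a non-empty set of edges of one grid that is connected under this relation. Its *box* is the smallest rectangular subgrid containing it. Distances are measured in the maximum norm. The box of an animal $A$ has width and height at most $|A|$. If $|A|<L$, the box misses a whole row and a whole column, so the nodes outside it induce a connected graph.

An animal is *$\gamma$-bad* if at least a fraction $\gamma$ of its edges are bad. An edge has at most six neighbours, so it lies in at most $36^j$ animals of size $j$. The probability that it lies in an $(\eta/9)$-bad animal of size $j$ is therefore at most $\zeta^j$, where $\zeta=72\beta^{\eta/9}$.

Let $B$ be an upper bound on $|\omega(U)|$ and $|\omega(Q)|$. Choose $k_1$ so large that
$$M\ge2B,\qquad \zeta\le\tfrac12,\qquad \sum_{j\ge1}2(2j+1)^2\zeta^j\le\varepsilon_0/3.\tag{4}$$

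Let $\mathcal H$ be the event that every $(\eta/9)$-bad animal has fewer than $\lambda$ edges. A union bound over the grid edges gives $\Pr[\mathcal H]=1-O(1/m)$.

The *core* $K$ of a grid $F$ is the set of nodes that lie in the box of no $\eta$-bad animal. The components of $F-K$ are its *pockets*.

**Lemma 9.** *If $\mathcal H$ holds, any two nodes of a pocket are at distance less than $3\lambda$.*

*Proof.* Go through the $\eta$-bad animals in order of non-increasing size, and select each one that shares no edge with those already selected. Every $\eta$-bad animal shares an edge with a selected animal that is at least as large. So every node outside $K$ is within distance $|A|$ of some selected animal $A$.

Take a path in $F-K$ from $x$ to $x'$, assign such an animal to each of its nodes, and erase loops from the resulting sequence. We obtain distinct selected animals $A_1,\dots,A_r$ such that $x$ is within $|A_1|$ of $A_1$, the node $x'$ is within $|A_r|$ of $A_r$, and $A_i$ is within $|A_i|+|A_{i+1}|+1$ of $A_{i+1}$.

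Two edges at distance $g$ can be joined into an animal by adding at most $2g+2$ edges, namely those crossed by a shortest walk between unit squares containing them. Thus $A_i$ and $A_{i+1}$ can be joined with at most $4(|A_i|+|A_{i+1}|)$ edges.

With $\sigma=\sum_i|A_i|$, this gives an animal $A$ that contains every $A_i$ and has at most $9\sigma$ edges. At least $\eta\sigma$ of them are bad, since the $A_i$ are disjoint. By $\mathcal H$ we have $|A|<\lambda$. The distance from $x$ to $x'$ is at most $|A_1|+|A|+|A_r|<3\lambda$. ∎

**Lemma 10.** *Suppose that $\mathcal H$ holds. Take an optimal structure over $S'$, and let $Y$ be the set of edges it cuts in a grid $F$. Then the core of $F$ lies in one component of $F-Y$.*

*Proof.* Call the maximal animals contained in $Y$ *contours*. Every minimal edge cut of $F$ is an animal, because its planar dual is a cycle, which visits the outer face at most once. This has two consequences:

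- **(a)** two nodes separated by $Y$ are separated by a single contour;
- **(b)** the ends of an edge of $Y$ are separated by the contour containing that edge.

Let $\Gamma$ be a contour. We show that it is $\eta$-bad by erasing it from the structure.

Some component $F_0$ of $F-\Gamma$ contains all but at most $|\Gamma|$ ports. This is trivial if $|\Gamma|\ge D$. Otherwise $|\Gamma|<L$, so the nodes outside the box of $\Gamma$ lie in one component, and the box contains at most $|\Gamma|$ ports.

Consider the components of $F-(Y\setminus\Gamma)$. If one of them meets $F_0$, no contour separates two of its nodes in $F_0$. By (a), these nodes belong to one coalition, and we move the whole component into that coalition. Each component that misses $F_0$ becomes a new coalition. The nodes of $F_0$ and the nodes outside $F$ do not move, and every edge of $F$ outside $Y\setminus\Gamma$ is now uncut.

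We check that every $e\in Y\setminus\Gamma$ stays cut. Its ends lie in the same component of $F-\Gamma$. If that component is $F_0$, they have not moved. Suppose it is not. By (b), the ends lie in different components of $F-(Y\setminus\Gamma)$, and either of these can meet $F_0$ only if it contains an edge of $\Gamma$. But all edges of $\Gamma$ lie in one such component, since the unit squares bordering $\Gamma$ have a connected union and contain no edge of $Y\setminus\Gamma$. So at least one end of $e$ receives a new coalition, and $e$ stays cut.

The change thus gains the total weight of $\Gamma$. It loses at most $B$ on the skeleton edge at each port outside $F_0$. By optimality and (4), the weight of $\Gamma$ is at most $B|\Gamma|\le M|\Gamma|/2$. By (3), $\Gamma$ is $\eta$-bad.

It follows that $|\Gamma|<\lambda<L$ and that the core lies outside the box of $\Gamma$. Hence no contour separates two nodes of the core, and (a) completes the proof. ∎

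*Proof of Theorem 3.* Call a port *exposed* if it lies in the box of an $\eta$-bad animal with fewer than $\lambda$ edges. Such an animal of size $j$ lies within distance $j$ of the port, a region with at most $2(2j+1)^2$ edges. By (4), a port is exposed with probability at most $\varepsilon_0/3$. For different ports these events depend on disjoint sets of grid edges.

Declare a skeleton edge faulty if its weight is not correct or one of its two ports is exposed. The faults are independent, and each has probability at most $\varepsilon_0$. With probability $1-O(1/m)$, the event $\mathcal H$ holds and the conclusion of Lemma 7 holds for all $O(m^2)$ templates. Assume that this is so.

By Lemma 10, every optimal structure keeps each core together. We may therefore identify the core of $F_y$ to a single node $y$. By Lemma 9 the core is non-empty, and each pocket contains at most one port. A pocket without a port is attached only to $y$, so it contributes a constant. A pocket with a port forms a link from $y$ to that port, in series with one skeleton edge.

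By Lemma 1, every optimal structure induces on the cores an optimal structure over $S$, with the weights $w_e$ of the skeleton edges changed to certain weights $w'_e$. Formula (1) gives $|w'_e|\le|w_e|$. If neither port of $e$ is exposed, then by $\mathcal H$ both lie in their cores, and $w'_e=w_e$. Thus $w'$ is consistent with the faults, and every template has its intended effective weight $\pm d$. By Lemma 1 again, the structure induced on the cores of the nodes of $G$ is optimal for $G$.

It remains to read off this structure. By Lemma 9, the core of $F_y$ meets both the left and the right side of the grid. After the cut edges are deleted, every component other than that of the core lies in a pocket, and so cannot meet both sides.

For each node $y$ of $G$, the second algorithm therefore takes the coalition of a component of uncut edges of $F_y$ that meets both sides, choosing arbitrarily if there is no unique one. It evaluates the resulting structure over $G$, and accepts if the value is at least $z$. By Lemma 8, it has the required properties. ∎

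*Proof of Corollary 1.* Construct $G_\Phi$, sample its weights, and run the assumed algorithm for the allowed time. Pass its output to the second algorithm of Theorem 3. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1/2-O(1/m)$. Since $n=O(m^2\log^{11}m)$, we have $n^{1/2-\delta}=o(m)$, and both claims follow. ∎

Finally, a standard percolation argument shows that the problem is easy when the degree is small relative to $\mu$.

**Proposition 1.** *Fix $\mu$ and an integer $\Delta'$, and let $p$ be the probability of a positive weight. If $p(\Delta'-1)<1$, then over every $n$-node graph of maximum degree at most $\Delta'$ an optimal structure can be found in polynomially many arithmetic steps, with probability at least $1-1/n$.*

*Proof.* Splitting a coalition along the components of the positive edges cuts no positive edge. So the node sets of these components can be treated separately. The size of the component at a given node is dominated by that of a subcritical branching process with bounded offspring, and so has an exponential tail. With probability at least $1-1/n$, every component has $O(\log n)$ nodes. Dynamic programming [17] solves a component with $k$ nodes in $3^kk^{O(1)}$ steps. ∎

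## 5 Conclusions

The hardness of coalition structure generation over minor free graphs can be carried by the graph alone. For every fixed mixed integral distribution over $K_5$ minor free graphs, and for random signs with $1/3<p<1$ over planar graphs, the quadratic reduction of [14] survives with a polylogarithmic loss and bounded degree.

The condition $p>1/3$ was used only in Lemma 4. The planar results therefore extend to any mixed integral distribution that admits a simple planar link with non-adjacent terminals and positive mean. We do not know whether such a link exists for random signs with small $p$, or whether the planar problem becomes easy there. Our degree bound is a large constant, and the smallest hard degree for fair signs is also open. For continuous distributions we have only the polynomial simulation of Theorem 2, which leaves the best exponent undetermined.
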